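# Learning by Distances in Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Learning By Distances (LBD) model on Cayley graphs of finitely generated groups. A student chooses vertices adaptively and is told the exact distance from each of them to a hidden target. Only queries are counted. The graph is *learnable* if a fixed number of queries determines every target.

We prove that all Cayley graphs of a group are learnable if and only if the group is virtually abelian. We also prove that a finitely generated group embeds in a group with a learnable Cayley graph if and only if it is virtually nilpotent. In a nilpotent group of class two that is not virtually abelian, a target in the ball of radius $r$ takes $\Theta(\log\log r)$ queries, for every finite generating set. In class three, learnability can depend on the generating set. The main tool is a word metric on a nilpotent group whose geodesics simulate a counter machine.

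## 1 Introduction

The LBD model is due to Ben-David, Itai and Kushilevitz [BIK], who showed that in a bounded space learnability is decided by covering numbers. Fraiman and Ben-David [FB] asked which parameters control the number of queries. They studied finite graphs, and introduced the Relative Distances (RD) model, in which the student may only compare two distances. They also remarked that unbounded spaces behave differently: the natural numbers are LBD-learnable but not RD-learnable.

We ask how far this remark extends. In which infinite homogeneous graphs does a fixed number of distances locate every vertex? We answer for Cayley graphs, in terms of the underlying group. Let $G$ be finitely generated.

1. Every Cayley graph of $G$ is learnable if and only if $G$ is virtually abelian (section 3).
2. If $G$ is nilpotent of class two and not virtually abelian, then in every Cayley graph of $G$ the ball of radius $r$ takes $\Theta(\log\log r)$ queries (section 4).
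3. $G$ is a subgroup of a group with a learnable Cayley graph if and only if $G$ is virtually nilpotent. In fact there is one nilpotent group $U$, of class three, such that $U\times N$ has a learnable Cayley graph for every finitely generated nilpotent $N$ (section 5).

The third statement is our main result. The first two suggest that only virtually abelian groups can be learned, and the third shows that this is false. It also follows that $U$ has one Cayley graph that is learnable and another that is not. These two metrics are bi-Lipschitz equivalent. Hence, in contrast with bounded spaces, no bi-Lipschitz invariant condition characterizes learnability, even among Cayley graphs. Section 6 compares these results with the RD model, which makes none of these distinctions.

On finite graphs the number of queries is now known as the sequential metric dimension [Sea, OT]. The work on infinite graphs that we know of treats queries fixed in advance [CHMPP, BBNT]. The median search of Emamjomeh-Zadeh, Kempe and Singhal [EKS] gives $O(\log r)$ queries in virtually nilpotent groups, and we know of no better earlier bound that covers the Heisenberg group. Krauthgamer and Lee [KL] showed that a graph of polynomial growth has an injective 1-Lipschitz map into some $(\mathbb Z^k,\ell_\infty)$. So boundedly many queries would suffice if the student could evaluate arbitrary Lipschitz functions. The question is whether distance functions are rich enough.

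In classes one and two, distance functions are semialgebraic up to a bounded error, by work of Burago [Bu] and Stoll [St]. We show that in class three they can be programmed: along a cyclic subgroup, one query can evaluate any sufficiently Hölder function, up to a fixed scaling and a bounded error. Two ingredients have precedents. Arithmetic has been encoded in nilpotent groups to prove undecidability, for example in [KLZ]. A coordinate that accumulates squares is familiar from the Engel group, which Bodart [Bo] used to find geodesic behaviour that does not occur in class two. Our encoding must in addition be stable, since a geodesic may break its rules whenever that saves length.

## 2 Preliminaries

Let $S$ be a finite symmetric generating set of a group $G$. We write $|g|$ for word length, $d(x,t)=|x^{-1}t|$ for distance in the Cayley graph, and $B_r=\{g:|g|\le r\}$. A group has a property *virtually* if a subgroup of finite index has it.

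We use the following standard facts about a finitely generated nilpotent group [Seg, R]. Its subgroups are finitely generated. It has a central series with cyclic factors. It is virtually torsion-free, and its torsion elements form a finite normal subgroup. The quotient by that subgroup is a group of integer unitriangular matrices, and is a cocompact lattice in a simply connected nilpotent Lie group.

In particular, for each element $h$ of infinite order there are $C\ge1$ and $s\ge2$ such that
$$|m|\le C\,|h^m|^s\qquad(m\in\mathbb Z).\tag{1}$$
Indeed, matrix entries grow polynomially with word length, and the first nonzero superdiagonal of $h^m$ is $m$ times that of $h$.

### 2.1 Counting Queries

As in section 5 of [FB], the graph is known and the teacher is accurate. The student is deterministic and may query any vertex. Let $l(r)$ be the least number of queries that determines every target in $B_r$. Querying the identity reveals $|t|$, so the graph is learnable exactly when $l(r)$ is bounded.

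We do not bound the student's running time or the word length of its queries. Implied constants may depend on the group and the generating set.

## 3 General Bounds

We first apply the counting argument of [BIK] and [FB] to balls. We combine it with Gromov's theorem [G]: a finitely generated group has polynomial growth if and only if it is virtually nilpotent.

**Theorem 1** *We have $|B_r|\le(2r+1)^{l(r)}$. Hence a group with a learnable Cayley graph is virtually nilpotent.*

**Proof** For $t\in B_r$, the answer to a query $x$ is an integer within $r$ of $|x|$. So the decision tree has at most $(2r+1)^{l(r)}$ leaves. □

**Theorem 2** *Every Cayley graph of a virtually abelian group is learnable.*

**Proof** Let $A\cong\mathbb Z^n$ have finite index. We first recall why word length on $A$ is a polyhedral norm up to a bounded error (compare [Bu]).

The quotient of the Cayley graph by the left action of $A$ is finite. After choosing coset representatives, each directed edge has a label in $A$. A walk from $1$ to $a\in A$ projects to a closed walk whose labels sum to $a$. Let the simple cycle $c$ have label sum $v_c$ and length $\ell_c$. The convex hull of the vectors $v_c/\ell_c$ is the unit ball of a norm.

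Decomposing a closed walk into simple cycles gives $|a|\ge\|a\|$. Conversely, write $a=\sum\alpha_cv_c$ with $\alpha_c\ge0$ and $\sum\alpha_c\ell_c=\|a\|$. Visit each cycle, go around it $\lfloor\alpha_c\rfloor$ times, and return along the same path. This misses $a$ by a bounded vector, so $|a|\le\|a\|+O(1)$.

A target $t\in B_r$ is within bounded distance of some $a\in A$. On the cone over a facet of the unit ball, the norm equals a linear functional $\lambda$. Choose $x\in A$ so that $a-x$ lies in this cone for all the finitely many possible $a$. Then $d(x,t)=\lambda(a)-\lambda(x)+O(1)$. Using $n$ facets with independent functionals determines $a$ up to a bounded error. The student then queries the remaining candidates. □

**Theorem 3** *If $G$ is virtually nilpotent and not virtually abelian, then some Cayley graph of $G$ has $l(r)=\Omega(\log\log r)$.*

**Proof** Let $N$ be a torsion-free nilpotent normal subgroup of finite index. It is not abelian, so its center contains a commutator $z=[u,v]\ne1$. Since $[u^a,v^b]=z^{ab}$, we have $|z^m|=O(\sqrt{|m|})$ in every word metric.

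The element $z$ has finitely many conjugates $z_1=z,\dots,z_p$ in $G$, all central in $N$. Let $Z$ be the set of products $\prod z_i^{m_i}$ with $|m_i|\le1$. It is symmetric and invariant under conjugation. Take $S=S_0Z$, where $S_0$ is a symmetric generating set containing $1$. Then
$$B_n=S_0^n\cdot\Big\{\prod z_i^{m_i}:|m_i|\le n\Big\}.$$
Fix a query $x$ and put $f(m)=d(x,z^m)$. Varying $m_1$ shows that $\{m:f(m)\le n\}$ is a union of intervals of $2n+1$ integers each.

The teacher maintains an interval $I$ such that all targets $z^m$, $m\in I$, are consistent with its answers. Initially $I=\{1,\dots,r\}$. Suppose $|I|\ge\ell(|B_\ell|+1)$. At most $|B_\ell|$ integers satisfy $f(m)\le\ell$, so $I$ contains an interval $I'$ of $\ell$ integers on which $f>\ell$.

An interval longer than $I'$ that meets $I'$ contains one of its ends. Therefore $\{m\in I':f(m)>n\}$ is an interval for every $n$, and each level set of $f$ in $I'$ consists of at most two intervals. Since $f$ takes $O(\sqrt\ell)$ values on $I'$, it is constant on an interval of length $\Omega(\sqrt\ell)$. The teacher answers with that constant.

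Growth is polynomial, so while $|I|$ exceeds a constant, each query leaves an interval of length at least $|I|^c$, for a fixed $c>0$. The bound follows. □

**Corollary 4** *All Cayley graphs of a finitely generated group are learnable if and only if the group is virtually abelian.*

## 4 Learning in Groups of Class Two

**Theorem 5** *Let $G$ be finitely generated, nilpotent of class two, and not virtually abelian. Every Cayley graph of $G$ has $l(r)=\Theta(\log\log r)$.*

### 4.1 Real Words

Factoring out the torsion subgroup changes distances by $O(1)$. The quotient is not abelian. It is a cocompact lattice in a real vector space $E_1\oplus E_2$ with the product
$$(v,c)(v',c')=\big(v+v',\ c+c'+\tfrac12\omega(v,v')\big),$$
where $\omega$ is alternating and its values span $E_2$. We use the same notation for elements of $G$ and their images. We apply $\omega$ to elements through their first components, and write $s^\alpha=\alpha s$.

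Let $D(g)$ be the infimum of $\sum\alpha_k$ over expressions $g=s_1^{\alpha_1}\cdots s_p^{\alpha_p}$ with $s_k\in S$ and real $\alpha_k\ge0$. Define $D_0$ in the same way after replacing each generator $(v,c)$ by $(v,0)$.

Commutators show that a central element $(0,c)$ has length $O(\sqrt{\|c\|})$ in both senses. It follows that $D_0(v,c)$ is comparable to $\|v\|+\sqrt{\|c\|}$. Thus $D_0(x^{-1}y)$ is a continuous metric, and the dilation $\delta_R(v,c)=(Rv,R^2c)$ multiplies it by $R$. Adding or dropping the central parts in an expression of length $n$ changes its value by a central vector of norm $O(n)$. Hence
$$D=D_0+O\big(1+\sqrt{D_0}\big).\tag{2}$$

The next lemma is essentially Stoll's [St]. We include its proof.

**Lemma 1** *$D$ and $D_0$ are semialgebraic, and $|g|=D(g)+O(1)$ for $g\in G$.*

**Proof** Fix a generator $s$. Since $\omega(s,s)=0$, the value of an expression is an affine function of the exponents of $s$ when the other exponents are fixed. By Carathéodory's theorem, all but $\dim(E_1\oplus E_2)+1$ of these exponents can be made zero without changing their sum or the value. Do this for each generator in turn. So $p$ may be bounded, the infima are attained, and both functions are semialgebraic by the Tarski–Seidenberg theorem [BCR].

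Clearly $D(g)\le|g|$. In an optimal expression for $g$, write $\alpha_k=n_k+\theta_k$ with $n_k=\lfloor\alpha_k\rfloor$. Moving the fractional powers to the right gives
$$g=\prod_k s_k^{n_k}\cdot\prod_k s_k^{\theta_k}\cdot\Big(0,\sum_{k<j}\theta_kn_j\,\omega(s_k,s_j)\Big).$$
The first factor is an ordinary word. For each $k<j$, insert $s_k$ before, and $s_k^{-1}$ after, the first $\lfloor\theta_kn_j\rfloor$ letters of its $j$th block. These boundedly many insertions produce the third factor up to a bounded error. The resulting word differs from $g$ by a bounded lattice element, which costs $O(1)$ further letters. □

### 4.2 The Lower Bound

Choose a commutator $z$ of infinite order and consider the targets $z^m$. The fibers of a semialgebraic family have boundedly many components [BCR]. So each set $\{m\in\mathbb R:n\le D(x^{-1}z^m)<n+1\}$ is a union of boundedly many intervals, uniformly in $x$ and $n$. On an interval of $L$ integers, $D(x^{-1}z^m)$ varies by $O(\sqrt L)$. By Lemma 1 there is a constant $c$ such that each query splits this interval into at most $c\sqrt L$ subintervals, on each of which there are at most $c$ possible answers.

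Suppose at least $\alpha L$ of these integers are consistent with the answers so far. Subintervals shorter than $\alpha\sqrt L/(4c)$ contain at most $\alpha L/4$ of them. So do subintervals in which their density is below $\alpha/4$. The teacher picks a subinterval of neither kind and gives the answer most frequent among its consistent targets. The new density is at least $\alpha'=\alpha/(4c)$, and the new length is at least $\alpha'\sqrt L$.

Start with $\alpha=1$ and $L=r$, which is possible for large $r$. By induction, after $k$ queries the density is at least $(4c)^{-k}$ and the length is at least $(4c)^{-2k}r^{2^{-k}}$. For $k\le\frac12\log_2\log_2r$ and large $r$, more than one target remains.

### 4.3 The Upper Bound

Being semialgebraic, $D_0$ is $C^1$ outside a closed semialgebraic null set. At a point $g$ outside this set, let $\lambda_g$ be the differential at $0$ of $y\mapsto D_0(gy)$.

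These functionals span the dual space. Otherwise they all vanish on some $y\ne0$. For almost every $g$, the line $\{g\cdot(\alpha y):\alpha\in\mathbb R\}$ meets the exceptional set in a null semialgebraic set, that is, in finitely many points. Then $D_0$ is constant on this unbounded line, which is impossible.

Choose $g_1,\dots,g_n$ whose functionals form a basis, and put $\Psi(y)=(D_0(g_iy))_{i\le n}$. By the inverse function theorem, $\|y-y'\|=O(\|\Psi(y)-\Psi(y')\|)$ on a bounded neighborhood of $0$.

Given $r$, take $R=\Theta(r)$ so that $\delta_{1/R}B_r$ lies in this neighborhood. Query group elements within bounded distance of the points $(\delta_Rg_i)^{-1}$. By Lemma 1 and (2), the answers give $\Psi(\delta_{1/R}t)$ with error $O(R^{-1/2})$. So the rescaled images $y,y'$ of two consistent targets satisfy $\|y-y'\|=O(R^{-1/2})$, and hence $D_0(y^{-1}y')=O(R^{-1/4})$. The targets themselves are at distance $O(r^{3/4})$.

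By left invariance, $l(r)\le n+l(O(r^{3/4}))$. Thus $l(r)=O(\log\log r)$, which completes the proof of Theorem 5. □

## 5 Learning in a Larger Group

We now construct learnable Cayley graphs of nilpotent groups. A very distant query forces the geodesic to the target to follow a run of a counter machine. The run determines how many letters of three special kinds the geodesic must contain. One of these counts is tied to a coordinate of the target, and their sum shows in the distance.

### 5.1 Counter Machines

**Definition 1** *A* machine *has a finite directed graph of states, an initial state, and finitely many integer registers. The graph has no loops, and any two states are joined by at most one arc, counting both directions. Each arc tests some registers and adds fixed integers to the others. It may be taken only if the tested registers are zero. A* run *starts in the initial state with all registers zero.*

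We write a configuration as a vector in $\mathbb Z^m$: the unit vector of its state, followed by the registers. The initial configuration is $o$. An arc $\tau$ adds a vector $v_\tau$. Let $I_\tau$ consist of the registers that $\tau$ tests and the states other than its two ends. The coordinates in $I_\tau$ vanish along the whole segment that represents a legal step along $\tau$.

**Lemma 2** *There is a machine with three distinguished registers $b=(b_1,b_2,b_3)$ such that the following holds. For every nonempty finite $P\subset\mathbb Z_{>0}^3$ there is a configuration $o_P$, with $b=0$ and a non-initial state, for which:*

1. *for every $p\in P$, some run ending at $o_P$ passes through $b=p$;*
2. *for every run ending at $o_P$, there is $p\in P$ such that $0\le b_i\le p_i$ throughout, for $i=1,2,3$.*

**Proof** A machine can check that a register $x$ is positive, using a spare register $x'=0$. It moves a unit from $x$ to $x'$ one or more times and tests $x=0$. It then moves units back and tests $x'=0$. This can be completed exactly when $x>0$, and it restores both registers. So machines can execute ordinary counter programs, which compute all computable functions [M]. Subdividing arcs ensures the conditions on the graph.

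Our machine guesses the code of a finite list of triples and an index into the list. It computes that triple in scratch registers and adds it to $b$ by unit increments. It then empties every register except the one holding the code, by decrementing until a zero test is passed, and enters a final state. A run that decrements below zero never passes the test. Let $o_P$ be the final configuration holding a code of $P$. □

### 5.2 A Group That Runs the Machine

Fix this machine. Let $W$ consist of the pairs $(v,\varphi)$, where $v\in\mathbb Z^m$ and $\varphi=(\varphi_0,\dots,\varphi_4)$ is a tuple of polynomials in $y\in\mathbb R^m$ with integer coefficients, such that:

- $\varphi_0$ has degree at most two;
- for $i=1,2,3$, $\varphi_i$ is an affine function of the coordinate $b_i$ alone;
- $\varphi_4$ is constant.

The product is
$$(v,\varphi)(v',\varphi')=\big(v+v',\ \varphi(y)+\varphi'(y+v)\big).$$
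Commutation with a translation lowers degrees, so $W$ is a finitely generated torsion-free nilpotent group of class three. To evaluate the polynomials of a word at $y$, start at the position $y$ and read the letters in order. Each letter contributes its polynomials at the current position, and then moves the position by its vector.

In the following definitions, unlisted components are zero. Let $a_i$ have $\varphi_i=b_i$, and let $c$ be the central element with $\varphi_4=1$. The slopes of $\varphi_1,\varphi_2,\varphi_3$, together with $\varphi_4$, define a homomorphism $W\to\mathbb Z^4$. Call its kernel $W_0$. The finite alphabet $\Sigma\subset W$ consists of:

- a *move* for each arc $\tau$, with vector $v_\tau$ and $\varphi_0=\sum_{k\in I_\tau}y_k^2$;
- a *filler* for each coordinate $k$, with $\varphi_0=y_k^2$;
- the *marks* $a_1,a_2,a_3$;
- the *repairs* $c$, $ca_i^{-1}$ and $cw$, where $w$ ranges over a finite symmetric generating set of $W_0$;
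- the identity.

The next lemma is the core of the construction. Its constant $C$ does not depend on $P$.

**Lemma 3** *For every finite $E\subset W$ there is an integer $C$ with the following property. Given a nonempty finite $P\subset\mathbb Z_{>0}^3$, a finite $T\subset W$ and a number $B$, there are $g\in W$ and an integer $H$ such that, for every $t\in T$:*

1. *For each $p\in P$, some word over $\Sigma$ of length $H$ has product $gt$ and contains exactly $p_i$ marks $a_i$, for $i=1,2,3$.*
2. *Suppose a word of length at most $H+B$ has product $gt$, and consists of letters from $\Sigma$ and $e\le B$ further letters from $E$. Let $n_i$ count the marks $a_i$ among the former. Then some $p\in P$ satisfies $n_i\ge p_i-Ce$ for $i=1,2,3$.*

**Proof** Let $C$ bound the absolute values of the slopes of $\varphi_1,\varphi_2,\varphi_3$ in elements of $E$. Let $\Lambda$ be a positive common multiple of all entries of $P$. Put $p^*=(\Lambda/p_1,\Lambda/p_2,\Lambda/p_3)$, and let $o_*$ be the configuration that Lemma 2 assigns to $\{p^*:p\in P\}$. For each $p$ fix a run to $o_*$ through $b=p^*$. Let the integer $A$ bound the lengths of these runs.

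For a large integer $M$, let $g_M$ have vector $M(o_*-o)$ and polynomials
$$\varphi_0=AM\,\|y-Mo\|_2^2,\qquad\varphi_1=\varphi_2=\varphi_3=\Lambda M,\qquad\varphi_4=0.$$
Write $a^p=a_1^{p_1}a_2^{p_2}a_3^{p_3}$ and $g'=(a_1a_2a_3)^{-\alpha}c^\beta$. Choose $\alpha$ so that all the elements $a^{-p}g't$, with $p\in P$ and $t\in T$, have nonpositive slopes. Each is then a product of letters $a_i^{-1}$, generators of $W_0$ and a power of $c$. Choose $\beta$ so large that each is a product of repairs. These choices do not depend on $M$. We show that
$$g=g_Mg',\qquad H=(m+2)AM$$
work for all large $M$. In this proof, asymptotic notation refers to $M\to\infty$.

*Part 1.* Replace each step of the run for $p$ by $M$ copies of its move. Started at $Mo$, this word traces the run enlarged by the factor $M$. The coordinates in $I_\tau$ vanish whenever the move of $\tau$ is used. So the word has
$$\varphi_0(Mo+y)=\sum_kc_ky_k^2,\qquad0\le c_k\le AM.$$
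Every coordinate vanishes in $o$ or in $o_*$. Inserting $AM-c_k$ fillers for coordinate $k$, at the beginning or at the end accordingly, raises each coefficient to $AM$.

Insert $p_i$ marks $a_i$ at a point where $b=Mp^*$. This gives $\varphi_i=\Lambda M+p_ib_i$. Since $b=0$ in $o$ and $o_*$, the product is now $g_Ma^p$. Append repairs with product $a^{-p}g't$. The length is at most $(m+1)AM+O(1)$, and identity letters bring it to $H$.

*Part 2.* Suppose there are counterexamples for arbitrarily large $M$. Pass to a subsequence on which $t$ and $e$ are fixed, and read each word from the position $Mo$. All positions have norm $O(M)$. The component $\varphi_4$ of $gt$ does not depend on $M$, so there are only $O(1)$ repairs.

The polynomial $\varphi_0$ of $gt$ has value $O(M^2)$ at $Mo$. Repairs and letters from $E$ contribute $O(M^2)$ to this value, and all other contributions are nonnegative. Therefore the moves contribute $O(M^2)$ in total.

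Let $\nu_\tau(u)$ be $1/M$ times the number of moves of $\tau$ among the first $uM$ letters. Interpolate linearly, and extend these functions as constants to a common bounded interval. They are nondecreasing and 1-Lipschitz. Along a subsequence they converge uniformly, and we keep the notation for their limits. The positions, divided by $M$, converge uniformly to the path
$$Y(u)=o+\sum_\tau\nu_\tau(u)v_\tau,$$
which ends at $o_*$. If $Y_k(u)\ne0$ for some $k\in I_\tau$, then each move of $\tau$ near time $u$ contributes $\Omega(M^2)$, so there are only $O(1)$ such moves. Hence
$$\nu_\tau\text{ is constant near }u\text{ whenever }Y_k(u)\ne0\text{ for some }k\in I_\tau.\tag{3}$$

We claim that $Y$ traces a run, with consecutive configurations joined by segments. Let $q$ be the state part of $Y$. Its coordinates sum to $1$. The *line of $\tau$* is the line through the unit vectors of the two ends of $\tau$. Distinct lines meet only at unit vectors, and by (3) the function $\nu_\tau$ is locally constant while $q$ is off the line of $\tau$. In particular $q$ cannot move while off all the lines, so it never leaves their union.

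Consider a maximal open time interval on which $q$ is not a unit vector. There $q$ stays on the line of one arc $\tau$, and only $\nu_\tau$ increases. So $q$ moves monotonically in the direction of $\tau$, and it starts and ends at unit vectors. It must therefore travel from the tail of $\tau$ to its head. Thus $\nu_\tau$ increases by exactly $1$ and $Y$ changes by $v_\tau$. The tested registers are constant on the interval, and by (3) they are zero. This is a legal step.

Each such interval has length at least $1$, so there are finitely many. Between them $q$ rests at one state, and only the functions $\nu_\tau$ of arcs incident with that state could increase. The state parts of their vectors are linearly independent, so none does. This proves the claim.

By Lemma 2 there is now $p\in P$ such that all positions satisfy
$$-o(M)\le b_i\le(\Lambda/p_i+o(1))M.$$
The polynomial $\varphi_i$ of $gt$ has value $\Lambda M+O(1)$ at $Mo$. Each mark $a_i$ contributes at most $(\Lambda/p_i+o(1))M$ to it. Each letter from $E$ contributes at most $C$ times that amount, plus $O(1)$. The repairs contribute at most $o(M)$, and the other letters contribute nothing. Hence
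$$\Lambda\le(n_i+Ce)(\Lambda/p_i+o(1))+o(1).$$
Since $n_i+Ce$ is an integer, it is at least $p_i$ for large $M$. This contradicts the choice of the words. □

### 5.3 The Generating Set

Put $V=\mathbb Z^2\times W$ and $U=V\times V$. Let $N$ be finitely generated and nilpotent, and let $\Gamma=U\times N$. Singling out either copy of $V$ gives a decomposition
$$\Gamma=\mathbb Z^2\times W\times K,\qquad K\cong V\times N.$$
The chosen copy will be used to read the $K$-component of the target. There are two copies so that each can read the other.

Fix a central series $K=K_1\supset\dots\supset K_{J+1}=1$ in which $K_j/K_{j+1}$ is generated by an element $h_j$. Fix pairwise nonparallel vectors $w_1,\dots,w_J\in\mathbb Z^2$ of equal length, and let $w_j^\perp$ be the rotation of $w_j$ by a right angle. For a large integer $Q$, the letters of *type $j$* are:

- $(Qw_j,\sigma,1)$, for each $\sigma\in\Sigma$ that is not a mark;
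- the marks $((Q-1)w_j,a_1,h_j)$, $((Q-1)w_j,a_2,1)$ and $((Q-1)w_j,a_3,1)$;
- the *carriers* $(Qw_j\pm w_j^\perp,1,1)$ and $(Qw_j,1,h_k^{\pm1})$ for $k>j$.

Let $S$ consist of the letters of all types in both decompositions, a fixed generating set of $\Gamma$, and the inverses of all these elements.

It remains to choose $Q$. Fix a decomposition and a type $j$, and call all other elements of $S$ *foreign*. Define a homomorphism $\kappa:\Gamma\to\mathbb R$ by
$$\kappa(v,\cdot,\cdot)=\frac{\langle v,w_j\rangle}{Q\|w_j\|^2}.$$
It equals $1-1/Q$ on the three marks and $1$ on the other letters of type $j$. Up to a vector bounded independently of $Q$, the first component of a foreign letter is $0$, $-Qw_j$, or $\pm Qw_k$ with $k\ne j$. So there is $\theta>0$ such that $\kappa\le1-\theta$ on foreign letters, for all large $Q$.

The $W$-components of foreign letters lie in a finite set $E$ that does not depend on $Q$. Let $C$ be its constant from Lemma 3. We fix $Q$ large enough that, in addition,
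$$\theta Q\ge4C+1\tag{4}$$
for both decompositions and all types.

Suppose that $K_j/K_{j+1}$ is infinite. Apply (1) to $h_j$ in $K/K_{j+1}$, with the generating set induced by $S$, and call the constants $C_0$ and $s$.

**Lemma 4** *There is a constant $C_1$ with the following property. Let $T\subset\Gamma$ be finite, and suppose that the $K$-component of each $t\in T$ lies in $h_j^{z(t)}K_{j+1}$, where $1\le z(t)\le L$. Let $F:\{1,\dots,L\}\to\mathbb Z_{>0}$ satisfy*
$$|F(z)-F(z')|\le1+(|z-z'|/C_0)^{1/s}.\tag{5}$$
*Then there are a query $x$ and a number $A_F$ such that*
$$\big|\,d(x,t)-A_F-\kappa(t)-F(z(t))/Q\,\big|\le C_1\qquad(t\in T).$$

**Proof** Let $P=\{(z,\,L+1-z,\,F(z)):1\le z\le L\}$. Choose an integer $R$ that is large in terms of $T$ and $F$, and then $B$ large in terms of $T$, $F$ and $R$. Apply Lemma 3 to $P$, $B$ and the $W$-components of $T$. With the resulting $g$ and $H$, put
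$$x^{-1}=\big((H+R)Qw_j,\ g,\ 1\big).$$
Define the *excess* of a word to be the sum of $1-\kappa$ over its letters. Every word for $x^{-1}t$ has length $H+R+\kappa(t)$ plus its excess. Write $z=z(t)$. It suffices to show that the least excess is $(L+1+F(z))/Q$, up to an error bounded independently of $T$, $L$ and $F$.

*Upper bound.* Take the word from part 1 of Lemma 3 for the triple indexed by $z$, and replace its letters by the corresponding letters of type $j$. Its excess is $(L+1+F(z))/Q$. Its $W$-component is correct, and its $K$-component is $h_j^z$.

Append carriers that supply the missing element of $K_{j+1}$ and the integer part of the missing multiple of $w_j^\perp$. Their number is bounded in terms of $T$. As $R$ is large, we can then append letters $(Qw_j,1,1)$ until what remains is an integer vector in the parallelogram spanned by $Qw_j$ and $w_j^\perp$. None of these letters has any excess. The remainder belongs to a fixed finite set, so it costs a bounded excess.

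*Lower bound.* Consider a shortest word for $x^{-1}t$. Let it have $e$ foreign letters, and $n_1,n_2,n_3$ marks of type $j$. Its excess is at least $(n_1+n_2+n_3)/Q+\theta e$. By the upper bound and the choice of $B$, we have $e\le B$ and the length is at most $H+B$. Part 2 of Lemma 3 gives $z'\in\{1,\dots,L\}$ such that
$$n_1\ge z'-Ce,\qquad n_2\ge L+1-z'-Ce,\qquad n_3\ge F(z')-Ce.$$
The first inequality implies $n_1\ge z'+|n_1-z'|-2Ce$. Adding and using (4), we find that $Q$ times the excess is at least
$$L+1+F(z')+|n_1-z'|+e.\tag{6}$$

Now project the word to $K/K_{j+1}$. There $h_j$ is central, and every letter of type $j$ except the first mark becomes trivial. So $h_j^{z-n_1}$ is the product of the images of the $e$ foreign letters, and $|z-n_1|\le C_0e^s$. It follows that
$$|z-z'|\le C_0\big(|n_1-z'|+e\big)^s.$$
By (5), the quantity (6) is at least $L+F(z)$. □

### 5.4 The Student

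**Theorem 6** *For every finitely generated nilpotent group $N$, the Cayley graph of $U\times N$ defined above is learnable. Moreover, given $r$, a bounded number of queries produces a bounded list containing the target $t\in B_r$, even if one unknown constant is added to all the answers. Both bounds are independent of $r$.*

**Proof** It suffices to prove the second statement. Fix a decomposition. For $j=1,\dots,J+1$ the student finds a bounded list of cosets of $K_j$, one of which contains the $K$-component of $t$. For $j=1$ there is only one coset. If $K_j/K_{j+1}$ is finite, the student replaces each listed coset by all the cosets of $K_{j+1}$ inside it.

Suppose the factor is infinite, and treat each listed coset separately. Let $T$ be the set of elements of $B_r$ whose $K$-component lies in it. After a left translation, which we also apply to the queries, $T$ satisfies the hypothesis of Lemma 4 for some $L$.

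By Assouad's theorem [A], there is a map $\Phi:\mathbb R\to\mathbb R^n$, with $n$ depending only on $s$, such that $\|\Phi(z)-\Phi(z')\|$ lies between two positive constant multiples of $|z-z'|^{1/s}$. Scale $\Phi$ by a small fixed factor, round its coordinates down, and add integers to make them positive on $\{1,\dots,L\}$. This gives functions $F_1,\dots,F_n$ that satisfy (5). Let $F_0\equiv1$.

Make the $n+1$ queries given by Lemma 4. Subtracting the answer for $F_0$ from the others removes both $\kappa(t)$ and the unknown constant. If the coset is the right one, this gives each $F_i(z(t))$ with error at most $2QC_1$. Keep the values of $z$ that agree with the answers to this accuracy. Whatever the answers are, the lower bound for $\Phi$ shows that only boundedly many values are kept. Each specifies a coset of $K_{j+1}$.

After $J$ stages the student has a bounded list for the $K$-component. The $K$-components in the two decompositions together determine $t$. □

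**Corollary 7** *The group $U$, which is nilpotent of class three, has a learnable Cayley graph and also a Cayley graph with $l(r)=\Omega(\log\log r)$.*

**Proof** No nonzero power of $a_1$ commutes with a nonzero translation of $b_1$, so $U$ is not virtually abelian. Apply Theorem 3, and Theorem 6 with $N=1$. □

**Theorem 8** *A finitely generated group is a subgroup of a group with a learnable Cayley graph if and only if it is virtually nilpotent.*

**Proof** Necessity follows from Theorem 1, since subgroups of virtually nilpotent groups are virtually nilpotent.

Conversely, let $G$ have a nilpotent subgroup $N$ of index $n$. The action on cosets, with a choice of representatives, embeds $G$ in $N^n\rtimes\mathrm{Sym}(n)$. Hence $G$ embeds in $\Gamma^n\rtimes\mathrm{Sym}(n)$, where $\Gamma=U\times N$. Generate this group by the permutations and by a copy of $S$ in each coordinate.

Permutations can be moved to the right end of a word without lengthening it. So the distance from $(x_1,\dots,x_n)$ to the target $(t_1,\dots,t_n)\pi$ is $\sum_i d(x_i,t_i)$, plus $1$ if $\pi\ne1$. A first query bounds every $|t_i|$. Varying only $x_i$ then returns $d(x_i,t_i)$ plus a fixed unknown constant. Theorem 6 gives a bounded list for each $t_i$, and there are $n!$ choices of $\pi$. The student queries all the resulting candidates. □

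**Remark** Until they reach a bounded list, the students of Theorems 2, 6 and 8 need their answers only up to a bounded error. The final search needs only the SUCCESS signal of [BIK]. These graphs are therefore $(\epsilon,\delta)$-learnable for every fixed $\epsilon,\delta>0$.

## 6 Comparisons Versus Distances

An RD query names two vertices and learns which is closer to the target, or that they tie. Let $l_{RD}(r)$ be the number of such queries needed for targets in $B_r$. The upper bound below is the median search of [EKS].

**Theorem 9** *In every Cayley graph, $\log_3|B_r|\le l_{RD}(r)\le|S|\lceil\log_2|B_r|\rceil$.*

**Proof** A query has three possible answers, which gives the lower bound. For the upper bound, let $v$ minimize the sum of distances to the remaining candidates, and compare $v$ with each neighbor. If no neighbor is closer, the target is $v$. By the choice of $v$, a given neighbor is closer for at most half of the candidates. So each round either ends the search or halves their number. □

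Thus comparisons take $\Theta(\log r)$ queries in every Cayley graph of an infinite virtually nilpotent group. With distances, the number is always bounded in the virtually abelian case, and is exactly of order $\log\log r$ in all other groups of class two. In class three it can be bounded again.

Two questions remain open. We do not know which virtually nilpotent groups have a learnable Cayley graph of their own, without being enlarged. We also do not know whether $O(\log\log r)$ distance queries suffice in every Cayley graph of a nilpotent group of class three or more.
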